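\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\dist}{dist}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Local Uniqueness in Signed Fr\'echet Regression Forces Convex Coordinates on Locally Compact Spaces without Boundary}
\author{Claude}
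\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fr\'echet regression fits a response by minimizing an affine combination of squared distances in which some weights may be negative. Its optimization theory starts from a smooth manifold with curvature bounds. We prove converse results, which recover such structure from uniqueness of the fits. Let $p$ be a point of a locally compact metric space that satisfies a homological no-boundary condition. Suppose that every problem with responses near $p$ and total negative weight below some positive level has a unique minimizer. Then the space is a finite-dimensional manifold near $p$. Moreover, differences of squared distances form a chart in which all objectives with nearby responses, up to any smaller level, are $C^1$ and strictly convex. Below that level, the DC algorithm in this chart converges linearly, with a factor that depends only on the weights. These statements hold for every continuous loss that vanishes exactly on the diagonal. Hence no metric inducing the usual topology makes all such fits unique near a singular point of phylogenetic tree space. For geodesic metrics the charts are bi-Lipschitz and $C^{1,1}$-compatible. Finally, a complete, locally compact geodesic space without boundary has unique fits on all small balls of radius $\rho$, up to negative weight of order $\rho^{-2}$, if and only if it is a manifold with two-sided bounded Alexandrov curvature and injectivity radius bounded below.
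\end{abstract}

\section{Introduction}

In the regression model of Petersen and M\"uller \cite{PM}, responses $y_1,\dots,y_m$ lie in a metric space $(\Omega,d)$, and the fit at a query $x$ solves
\begin{equation}\label{eq:main}
\min_{y}\ \sum_{i=1}^m w_i(x)\,d^2(y,y_i),\qquad \sum_{i=1}^m w_i(x)=1 .
\end{equation}
The definition uses nothing but the metric. The statistical theory is equally general, because it takes existence and uniqueness of minimizers as a hypothesis.

For nonnegative weights, uniqueness is compatible with severe singularities. It holds on small Riemannian balls \cite{Karcher,Afsari}, and also on every Hadamard space \cite{Sturm}, including metric trees and the space of phylogenetic trees \cite{BHV}. Regression weights, however, take both signs. For signed weights, sufficient conditions for uniqueness are known on spheres \cite{HW}, on the Bures--Wasserstein manifold \cite{NU}, and for transport costs \cite{JZ}.

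Zhou and Uribe \cite{ZU} treat \eqref{eq:main} as a difference-of-convex (DC) program on a ball in a smooth manifold with two-sided curvature bounds. Their proximal algorithm, FRIDA, has stationary accumulation points, and its parameters involve the curvature tensor and its covariant derivative. They propose extending this framework to metric and stratified spaces. This raises a prior question. On which spaces do negative weights leave \eqref{eq:main} uniquely solvable at all, and can they do so for a reason other than convexity?

This paper answers the local form of that question at the \emph{inner points} of locally compact spaces. Innerness is a homological way of saying that a point is not on a boundary (Definition~\ref{def:inner}). It allows branching: every point of an open book or of tree space is inner. We call the largest level of total negative weight below which all problems near $p$ have unique minimizers the \emph{tolerance} $w^*(p)$. There are four main results.

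First, uniqueness is equivalent to hidden convexity (Theorem~\ref{thm:main}). For $w>0$, a point $p$ is inner and has tolerance above $w$ if and only if there is a Euclidean chart at $p$ in which all nearby objectives with negative weight at most $w$ are $C^1$, with first-order Taylor remainder between two positive multiples of $d^2$. We assume no geodesics, dimension bound, differentiability or curvature comparison. The squared distance may be replaced by any continuous loss that vanishes exactly on the diagonal. In particular, the tolerance at a singular inner point is zero for every such loss (Corollary~\ref{cor:strat}).

Second, uniqueness gives global convergence on the chart (Theorem~\ref{thm:dca}). If $p$ is inner, the responses are near $p$, and their negative weight satisfies $0<w_-<w<w^*(p)$, then the exact DC algorithm converges linearly to the minimizer with factor $w_-(1+w)/(w(1+w_-))$.

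Third, for the squared distance of a locally compact geodesic space, the charts are bi-Lipschitz and form a $C^{1,1}$ atlas (Theorem~\ref{thm:c11}). A point of positive tolerance that is merely a limit of inner points still has a neighborhood homeomorphic to a closed ball (Theorem~\ref{thm:boundary}). Thus a locally compact geodesic stratified space with positive tolerance everywhere is a manifold with boundary.

Fourth, the growth of the admissible negative weight on small balls detects curvature (Theorem~\ref{thm:curv}). Among complete, locally compact geodesic spaces whose points are all inner, uniqueness on small $\rho$-balls up to negative weight of order $\rho^{-2}$ characterizes the manifolds with two-sided bounded curvature and injectivity radius bounded below. At this scale of weights, the curvature hypothesis of \cite{ZU} is therefore necessary, in Alexandrov's sense.

The closest earlier results concern subsets of linear spaces. For $\Omega\subset\R^N$ with the chordal metric, \eqref{eq:main} is a nearest-point problem. There, local uniqueness is Federer's condition of positive reach \cite{Federer}, and a topological manifold of positive reach is $C^{1,1}$ \cite[Proposition~1.4]{Lytchak}. Theorem~\ref{thm:main} is a counterpart with no ambient space. Our first step adapts the fixed-point argument of Klee and Vlasov for Chebyshev sets \cite{Klee,Vlasov}. Related links between unique minimizers and convexity appear in \cite{RS} for linear tilts and in \cite{CDRS} for Lagrangians, and linearity of level sets appears in \cite{SPWZ} for real-valued elicitable properties. Distance coordinates go back to Berestovskii, and Berestovskii and Nikolaev obtained Riemannian structures from two-sided curvature bounds; see \cite{BN}. Fujioka and Gu \cite{FG1,FG2} recently obtained manifold structures on Busemann G-spaces from convexity or concavity assumptions on the distance. In the present paper convexity is part of the conclusion. The last step of Theorem~\ref{thm:curv} uses a criterion of Fefferman, Ivanov, Kurylev, Lassas and Narayanan \cite{FIKLN}.

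Section~\ref{sec:background} collects background, and Section~\ref{sec:problem} defines the tolerance. Section~\ref{sec:results} states the main theorem and the algorithm, and Section~\ref{sec:analysis} gives their proofs. Geodesic spaces are treated in Section~\ref{sec:geodesic}, and examples in Section~\ref{sec:examples}.

\section{Background and notation}\label{sec:background}

Throughout, $(\Omega,d)$ is a locally compact metric space. Open and closed balls are $B_r(y)$ and $\bar B_r(y)$. The space is \emph{geodesic} if any two points are joined by a path whose length is their distance. Homology is singular, with coefficients in $\mathbb Z/2$.

\begin{definition}\label{def:inner}
An open set $U\subset\Omega$ is \emph{solid} if, for every $y\in U$, the map $H_*(\Omega,\Omega\setminus U)\to H_*(\Omega,\Omega\setminus\{y\})$ induced by inclusion is nonzero. A point is \emph{inner} if it lies in a solid set. The space is \emph{without boundary} if all its points are inner.
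\end{definition}

An open subset $U'$ of a solid set is solid, because for $y\in U'$ the map above factors through $H_*(\Omega,\Omega\setminus U')$.

\begin{lemma}\label{lem:solid}
Let $\Omega$ be a topological $k$-manifold with empty boundary, or a locally finite $k$-dimensional simplicial complex that is a union of subcomplexes which are such manifolds. Then every relatively compact open set $U$ is solid.
\end{lemma}

\begin{proof}
Let $y\in U$, and let $P$ be one of the manifolds containing $y$. The mod~$2$ orientation class of $P$ along the compact set $P\cap\overline U$ maps to the generator of $H_k(P,P\setminus\{y\})$ \cite[Lemma~3.27]{Hatcher}. This settles the case $P=\Omega$. For a complex, subdivide so that $y$ is a vertex. There are no $(k+1)$-simplices, so $H_k(P,P\setminus\{y\})\to H_k(\Omega,\Omega\setminus\{y\})$ is an inclusion of groups of relative simplicial cycles, and hence is injective.
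\end{proof}

\begin{proposition}[Corollary 1.6 in \cite{FIKLN}]\label{prop:fikln}
Let $\Omega$ be a complete geodesic space and $n\ge1$. Suppose that for some $K>0$, all $y\in\Omega$ and all $r>0$, the pointed Gromov--Hausdorff distance between $B_r(y)$ and the ball of radius $r$ in $\R^n$ is at most $Kr^3$. Then $\Omega$ is an $n$-manifold with Alexandrov curvature between $-C_nK$ and $C_nK$ and injectivity radius at least $1/(C_n\sqrt K)$, where $C_n$ depends only on $n$.
\end{proposition}

The distance of such a manifold is induced by a $C^{1,\alpha}$ Riemannian metric \cite{BN}.

\section{Problem Formulation}\label{sec:problem}

A \emph{loss} is a continuous function $\ell:\Omega\times\Omega\to[0,\infty)$ such that $\ell(y,z)=0$ if and only if $y=z$. It need not be symmetric. The main example is $\ell=d^2$. For a finitely supported signed measure $\mu=\mu^+-\mu^-$, put
\[
f_\mu(y)\triangleq\int\ell(y,z)\,d\mu(z),\qquad w_-(\mu)\triangleq\mu^-(\Omega).
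\]
We call $\mu$ a \emph{signed sample} if its total mass is one. Problem \eqref{eq:main} corresponds to $\mu=\sum_iw_i(x)\delta_{y_i}$. As in \cite{ZU}, we minimize over a compact safe set $\M$.

\begin{remark}
Every signed sample $\sum_{i=1}^mw_i\delta_{y_i}$ with $m\ge2$ arises in global Fr\'echet regression with one scalar predictor. For centered predictors $x_i$ of variance $\hat\sigma^2$, the weights of \cite{PM} are $w_i(x)=(1+x_ix/\hat\sigma^2)/m$. Equal weights arise at $x=0$. Otherwise take $x_i=w_i-1/m$ and $x=m\hat\sigma^2$.
\end{remark}

\begin{definition}
Let $\M$ be a compact neighborhood of $p$. The \emph{tolerance} $w^*(p)\in[0,\infty]$ is the supremum of all $\omega\ge0$ with the following property: there is a neighborhood $\D\subset\M$ of $p$ such that $f_\mu$ has exactly one minimizer on $\M$ for every signed sample $\mu$ supported in $\D$ with $w_-(\mu)<\omega$.
\end{definition}

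The next lemma shows that $w^*(p)$ does not depend on $\M$. For $\ell=d^2$, one may equally minimize over all of $\Omega$.

\begin{lemma}\label{lem:confine}
Let $w<\infty$ and let $O$ be an open neighborhood of $p$. There is $r>0$ such that every signed sample $\mu$ supported in $B_r(p)$ with $w_-(\mu)\le w$ satisfies $f_\mu>f_\mu(p)$ on $\M\setminus O$. If $\ell=d^2$, the same holds on $\Omega\setminus O$.
\end{lemma}

\begin{proof}
The total variation of $\mu$ is at most $1+2w$. By uniform continuity, $f_\mu\to\ell(\cdot,p)$ uniformly on $\M$, and uniformly in $\mu$, as $r\to0$. The limit vanishes at $p$ and has a positive lower bound on $\M\setminus O$.

For $\ell=d^2$, put $t=d(y,p)$. The triangle inequality gives $|d^2(y,z)-d^2(p,z)-t^2|\le2rt$ for $z\in B_r(p)$. Hence $f_\mu(y)-f_\mu(p)\ge t^2-2(1+2w)rt$.
\end{proof}

\begin{remark}\label{rem:jump}
A tie makes the fit discontinuous in the weights. Let $y\ne y'$ both minimize $f_\mu$, and put $\varphi=\ell(\cdot,y)-\ell(\cdot,y')$. Every minimizer for $\mu+t(\delta_y-\delta_{y'})$ satisfies $\varphi\le\varphi(y)<0$ when $t>0$, and $\varphi\ge\varphi(y')>0$ when $t<0$. No rule for breaking the tie is continuous at $t=0$.
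\end{remark}

\section{Convex Coordinates, the DC Algorithm and Main Results}\label{sec:results}

\subsection{Uniqueness and Hidden Convexity}

A \emph{chart} is a homeomorphism $\xi$ from an open set $O\subset\Omega$ onto an open ball in some $\R^n$, $n\ge0$. If $f\circ\xi^{-1}$ is differentiable, we write $\nabla f(y)$ for its gradient at $\xi(y)$ and put
\[
\Delta_f(u,y)\triangleq f(u)-f(y)-\langle\nabla f(y),\xi(u)-\xi(y)\rangle .
\]

\begin{theorem}\label{thm:main}
Let $\Omega$ be a locally compact metric space with a loss $\ell$, let $p\in\Omega$, and let $0<w<\infty$. The following are equivalent.
\begin{enumerate}
\item[(i)] The point $p$ is inner and $w<w^*(p)$.
\item[(ii)] There are a chart $\xi$ on a neighborhood $O$ of $p$ and constants $0<a\le b$ such that, for every signed sample $\mu$ supported in $O$ with $w_-(\mu)\le w$, the function $f_\mu\circ\xi^{-1}$ is $C^1$ and
\begin{equation}\label{eq:taylor}
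a\,\ell(u,y)\le\Delta_{f_\mu}(u,y)\le b\,\ell(u,y),\qquad u,y\in O .
\end{equation}
\end{enumerate}
When these hold, one can take $\xi_i=\ell(\cdot,z_i)-\ell(\cdot,p)$, $i=1,\dots,n$, with $z_1,\dots,z_n$ in any prescribed neighborhood of $p$.
\end{theorem}

The lower bound in \eqref{eq:taylor} makes all these objectives strictly convex in one chart, which does not depend on the sample. The same $w$ appears in (i) and (ii), so at an inner point the local thresholds for uniqueness and for convexity in a chart are equal. Taking $w$ small gives an obstruction that no choice of loss can remove.

\begin{corollary}\label{cor:strat}
Let $p$ be an inner point with no neighborhood homeomorphic to a Euclidean space. For every loss, every compact neighborhood $\M$ of $p$ and every $\varepsilon>0$, there is a signed sample $\mu$ supported in $B_\varepsilon(p)$, with $w_-(\mu)<\varepsilon$, such that $f_\mu$ has at least two minimizers on $\M$.
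\end{corollary}

\subsection{The DC Algorithm in Distance Coordinates}

Let $\xi$ be as in Theorem~\ref{thm:main}(ii). Let $\mathcal C$ be the preimage of a closed ball of positive radius in $\xi(O)$ centered at $\xi(p)$. Split $f_\mu=g-h$, with $g=f_{\mu^+}$ and $h=f_{\mu^-}$. FRIDA linearizes $h$ through the Riemannian logarithm and adds a proximal term. In the chart $\xi$, the subproblem is already strictly convex.

\begin{algorithm}[ht]
\caption{DC algorithm in distance coordinates}\label{alg:dca}
\begin{algorithmic}[1]
\REQUIRE a chart $\xi$, a signed sample $\mu$, and $y_0\in\mathcal C$
\FOR{$k=0,1,2,\dots$}
\STATE $y_{k+1}=\argmin_{y\in\mathcal C}\ \{g(y)-\langle\nabla h(y_k),\xi(y)\rangle\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:dca}
Let $p$ be inner, let $0<w<w^*(p)$, and let $\xi,O,a,b$ be given by Theorem~\ref{thm:main}. Let $\mu$ be a signed sample supported in $O$ with $0<w_-\triangleq w_-(\mu)<w$, and let $y_\star$ minimize $f_\mu$ on $\mathcal C$. For every $y_0\in\mathcal C$, Algorithm~\ref{alg:dca} satisfies
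\[
\ell(y_\star,y_k)\le\frac ba\,\theta^k\,\ell(y_\star,y_0),\qquad\theta\triangleq\frac{w_-(1+w)}{w(1+w_-)}<1 .
\]
\end{theorem}

If $\ell=d^2$ and the responses are close enough to $p$, then $y_\star$ is the global minimizer on $\Omega$, by Lemma~\ref{lem:confine}.

\section{Analysis of the Minimizer Map}\label{sec:analysis}

We proceed in three stages. A fixed-point argument shows that stationary points are global minimizers. A degree argument then shows that the perturbations which keep a point stationary form a linear space of finite codimension. A complement of that space supplies the coordinates. Until Section~\ref{sec:proofs} we work under the following hypothesis.

\begin{assumption}\label{ass:unique}
The sets $\D\subset\M\subset\Omega$ are compact and $0<\omega<\infty$. For every signed sample $\mu$ supported in $\D$ with $w_-(\mu)<\omega$, the function $f_\mu$ has a unique minimizer $\beta(\mu)$ on $\M$.
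\end{assumption}

We call these samples \emph{admissible}. They form a convex set. If $\mu_j,\mu$ are admissible and $f_{\mu_j}\to f_\mu$ uniformly on $\M$, then every limit point of $\beta(\mu_j)$ minimizes $f_\mu$, so $\beta(\mu_j)\to\beta(\mu)$. Thus $\beta$ is continuous in the weights and in the responses.

\subsection{Stationary Points Are Global Minimizers}

We say that $y\in\M$ is \emph{stationary} for a continuous function $f$ if, for some $\tau\ge0$,
\begin{equation}\label{eq:stat}
f(u)-f(y)\ge-\tau\,\ell(u,y),\qquad u\in\M .
\end{equation}
It suffices to check this for $u$ near $y$, since elsewhere $\ell(u,y)$ has a positive lower bound. In particular, every local minimizer is stationary.

\begin{proposition}\label{prop:growth}
Let Assumption~\ref{ass:unique} hold, let $\mu$ be admissible, and let $y$ lie in the interior of $\D$ relative to $\M$. If $y$ is stationary for $f_\mu$, then
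\begin{equation}\label{eq:growth}
f_\mu(u)-f_\mu(y)\ge\frac{\omega-w_-(\mu)}{1+\omega}\,\ell(u,y),\qquad u\in\M .
\end{equation}
\end{proposition}

\begin{proof}
Suppose first that $y=\beta(\mu)$. Fix $0<s<(\omega-w_-(\mu))/(1+w_-(\mu))$. Choose a continuous $\chi:\M\to[0,s]$ that vanishes outside $\D$ and has $\chi(y)=s$. For each $z\in\M$, the sample
\[
\mu_z\triangleq(1+\chi(z))\mu-\chi(z)\delta_z
\]
is admissible, since its negative weight is at most $(1+s)w_-(\mu)+s<\omega$.

Given $\varepsilon>0$, take a partition of unity $\phi_1,\dots,\phi_N$ on $\M$ subordinate to balls $B_\varepsilon(z_j)$ with $z_j\in\M$. The map
\[
\lambda\longmapsto\Big(\phi_j\big(\beta({\textstyle\sum_i}\lambda_i\mu_{z_i})\big)\Big)_{j=1}^N
\]
is a continuous self-map of the probability simplex. Brouwer's theorem gives a point $u_\varepsilon$ with $u_\varepsilon=\beta(\sum_j\phi_j(u_\varepsilon)\mu_{z_j})$. Only points $z_j$ within $\varepsilon$ of $u_\varepsilon$ contribute to this sum, and $z\mapsto f_{\mu_z}$ is continuous in the uniform norm. Hence a limit point $\bar u$ of $u_\varepsilon$, as $\varepsilon\to0$, minimizes
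\[
f_{\mu_{\bar u}}=(1+\chi(\bar u))f_\mu-\chi(\bar u)\,\ell(\cdot,\bar u).
\]
It also minimizes $\ell(\cdot,\bar u)$, so it minimizes $f_\mu$. Therefore $\bar u=y$, and $y$ minimizes $(1+s)f_\mu-s\,\ell(\cdot,y)$. Letting $s$ increase to its upper bound gives \eqref{eq:growth}.

In general, let $\tau\ge0$ be the least constant for which $f_\mu$ satisfies \eqref{eq:stat}. The sample $\nu=(\mu+\tau\delta_y)/(1+\tau)$ has $w_-(\nu)\le w_-(\mu)$ and $\beta(\nu)=y$. Let $\kappa>0$ be the constant in \eqref{eq:growth}. The first part, applied to $\nu$, gives
\[
f_\mu(u)-f_\mu(y)\ge\big((1+\tau)\kappa-\tau\big)\ell(u,y).
\]
Minimality of $\tau$ forces $\tau=0$, and \eqref{eq:growth} follows.
\end{proof}

Let $W$ be the space of finitely supported signed measures of mass zero on $\D$, with norm $\|\eta\|\triangleq\eta^-(\Omega)$. Its closed unit ball is the convex hull of the dipoles $\delta_z-\delta_{z'}$, $z,z'\in\D$. For $y\in\Int\D$, define the convex cone
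\[
N_y\triangleq\{\eta\in W:\ y\text{ is stationary for }f_\eta\}.
\]

\begin{lemma}\label{lem:cone}
Let $y\in\Int\D$.
\begin{enumerate}
\item[(a)] An admissible $\mu$ has $\beta(\mu)=y$ if and only if $\mu-\delta_y\in N_y$. In particular, $\delta_e-\delta_y\in N_y$ only if $e=y$.
\item[(b)] If $\eta\in N_y$, then $f_\eta(u)-f_\eta(y)\ge-\omega^{-1}\|\eta\|\,\ell(u,y)$ for all $u\in\M$.
\item[(c)] Suppose that $y_j\to y$, that $\eta_j\in N_{y_j}$ is bounded in $W$, and that $f_{\eta_j}\to f_\eta$ uniformly on $\M$ for some $\eta\in W$. Then $\eta\in N_y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Subtracting $\ell(\cdot,y)$ does not affect stationarity at $y$, so (a) follows from Proposition~\ref{prop:growth} and $\beta(\delta_e)=e$. If $t>0$ and $t\|\eta\|<\omega$, then (a) gives $\beta(\delta_y+t\eta)=y$. Letting $t$ increase proves (b). Passing to the limit in (b) proves (c).
\end{proof}

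\subsection{A Linear Structure at Inner Points}

Fix a solid set $U$ with $\overline U\subset\Int\D$. Every inner point of $\Int\D$ lies in such a set. The next lemma says that a perturbation can be balanced by moving a single response.

\begin{lemma}\label{lem:balance}
Let $y\in U$, $s\in(0,1]$, and $\eta\in W$ with $\|\eta\|<\omega$. Suppose that
\begin{equation}\label{eq:avoid}
s(\delta_e-\delta_y)-t\eta\notin N_y\qquad\text{for all }e\in\D\setminus U,\ t\in[0,1].
\end{equation}
Then $s(\delta_e-\delta_y)-\eta\in N_y$ for some $e\in U$.
\end{lemma}

\begin{proof}
Consider the continuous maps $\D\to\Omega$ given by
\[
F_{\sigma,t}(e)\triangleq\beta\big(\delta_y+\sigma(\delta_e-\delta_y)-t\eta\big),\qquad\sigma\in[s,1],\ t\in[0,1].
\]
All these samples are admissible, and $F_{1,0}$ is the inclusion. First decrease $\sigma$ from $1$ to $s$ with $t=0$, and then increase $t$ from $0$ to $1$. By Lemma~\ref{lem:cone}(a) and \eqref{eq:avoid}, this is a homotopy of maps of pairs $(\D,\D\setminus U)\to(\Omega,\Omega\setminus\{y\})$.

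By excision, $H_*(\D,\D\setminus U)\cong H_*(\Omega,\Omega\setminus U)$. Since $U$ is solid, $F_{1,0}$ is nonzero on homology, and hence so is $F_{s,1}$. A map that omits $y$ factors through $(\Omega\setminus\{y\},\Omega\setminus\{y\})$ and is zero on homology. Thus $F_{s,1}(e)=y$ for some $e$, necessarily in $U$. Now apply Lemma~\ref{lem:cone}(a).
\end{proof}

\begin{lemma}\label{lem:linear}
Let $p\in U$.
\begin{enumerate}
\item[(a)] There is $\varepsilon>0$ such that, whenever $d(y,p)<\varepsilon$ and $\|\eta\|<\varepsilon$, some $e\in U$ satisfies $\delta_e-\delta_y-\eta\in N_y$.
\item[(b)] The cone $N_p$ is a closed linear subspace of $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
If (a) fails, Lemma~\ref{lem:balance} with $s=1$ gives $y_j\to p$, $\|\eta_j\|\to0$, $t_j\in[0,1]$ and $e_j\in\D\setminus U$ with $\delta_{e_j}-\delta_{y_j}-t_j\eta_j\in N_{y_j}$. Along a subsequence, $e_j\to e\in\D\setminus U$. Lemma~\ref{lem:cone}(c) gives $\delta_e-\delta_p\in N_p$. Then $e=p\in U$, a contradiction.

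For (b), let $\eta\in N_p$. After scaling, we may assume $\|\eta\|<\varepsilon$. Choose $e$ with $\delta_e-\delta_p-\eta\in N_p$. Adding $\eta$ gives $\delta_e-\delta_p\in N_p$, so $e=p$ and $-\eta\in N_p$. Closedness follows from Lemma~\ref{lem:cone}(c).
\end{proof}

For $y\in U$ we can now define
\[
T_y\triangleq W/N_y,\qquad L_y(z)\triangleq[\delta_z-\delta_y]\in T_y\quad(z\in\D).
\]
We write $\|\eta\|_y$ for the quotient norm of $[\eta]$. The map $L_y$ takes the place of the Riemannian logarithm.

\begin{lemma}\label{lem:finite}
Let $y\in U$.
\begin{enumerate}
\item[(a)] Suppose that $y_j\to y$, that $\eta_j$ is bounded in $W$, and that $f_{\eta_j}\to f_\zeta$ uniformly on $\M$ for some $\zeta\in N_y$. Then $\|\eta_j\|_{y_j}\to0$.
\item[(b)] The map $L_y$ is continuous, and $T_y$ is finite-dimensional.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), scale so that $\|\eta_j\|<\omega$, and fix $s\in(0,1]$. Condition \eqref{eq:avoid} holds for $(y_j,\eta_j)$ when $j$ is large. Otherwise, compactness and Lemma~\ref{lem:cone}(c) would give $e\in\D\setminus U$ and $t\in[0,1]$ with $s(\delta_e-\delta_y)-t\zeta\in N_y$, and adding $t\zeta$ would force $e=y$. By Lemma~\ref{lem:balance}, $[\eta_j]=sL_{y_j}(e_j)$ for some $e_j$, so $\|\eta_j\|_{y_j}\le s$ for large $j$. Since $s$ is arbitrary, (a) follows.

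If $z_j\to z$, apply (a) with $y_j=y$, $\eta_j=\delta_{z_j}-\delta_z$ and $\zeta=0$. This proves that $L_y$ is continuous. The open unit ball of $T_y$ lies in the convex hull of the compact set $L_y(\D)-L_y(\D)$, so it is totally bounded. By Riesz's theorem, $\dim T_y<\infty$.
\end{proof}

\subsection{Construction of the Chart}

Fix $p\in U$ and put $n=\dim T_p$. The vectors $L_p(z)$ span $T_p$, so we may choose a basis $L_p(z_1),\dots,L_p(z_n)$. Define
\[
\xi_i\triangleq\ell(\cdot,z_i)-\ell(\cdot,p),\qquad\eta_\alpha\triangleq\sum_{i=1}^n\alpha_i(\delta_{z_i}-\delta_p)\quad(\alpha\in\R^n).
\]
Then $f_{\eta_\alpha}=\langle\alpha,\xi\rangle$. We first show that the same measures give a basis at nearby points.

\begin{lemma}\label{lem:basis}
There is $c>0$ such that, for all $y$ near $p$, the map $\alpha\mapsto[\eta_\alpha]$ is an isomorphism from $\R^n$ onto $T_y$, and $\|\eta_\alpha\|_y\ge c|\alpha|$.
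\end{lemma}

\begin{proof}
If the lower bound fails, there are $y_j\to p$, unit vectors $\alpha_j\to\alpha$, and $\zeta_j\in N_{y_j}$ with $\|\eta_{\alpha_j}-\zeta_j\|\to0$. Lemma~\ref{lem:cone}(c) gives $\eta_\alpha\in N_p$, contrary to the choice of the basis.

For surjectivity, let $\Pi\eta$ be the unique $\eta_\alpha$ with $\eta-\eta_\alpha\in N_p$. The map $\Pi$ is linear, and $\Pi(\delta_z-\delta_{z'})$ is continuous in $(z,z')$ by Lemma~\ref{lem:finite}(b). Compactness of $\D\times\D$ and Lemma~\ref{lem:finite}(a) give
\[
\sup_{z,z'\in\D}\big\|\delta_z-\delta_{z'}-\Pi(\delta_z-\delta_{z'})\big\|_y\longrightarrow0\qquad\text{as }y\to p .
\]
By convexity, $\|\eta-\Pi\eta\|_y\le\frac12\|\eta\|$ for all $\eta\in W$ and all $y$ near $p$. Hence the subspace $S=\{[\eta_\alpha]:\alpha\in\R^n\}$ satisfies $\dist(v,S)\le\frac12\|v\|_y$ for every $v\in T_y$. Apply this to $v-v'$ and take the infimum over $v'\in S$. We obtain $\dist(v,S)\le\frac12\dist(v,S)$, so $S=T_y$.
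\end{proof}

For $y$ near $p$, let $A_y\eta\in\R^n$ be the unique $\alpha$ with $\eta-\eta_\alpha\in N_y$. It satisfies $|A_y\eta|\le\|\eta\|_y/c$.

\begin{proposition}\label{prop:chart}
Let Assumption~\ref{ass:unique} hold, let $p\in\Int\D$ be inner, and let $0<w<\omega$. Then a restriction of $\xi$ satisfies Theorem~\ref{thm:main}(ii), with $n=\dim T_p$.
\end{proposition}

\begin{proof}
\emph{Two-sided expansion.} Fix $w'\in(w,\omega)$. Lemma~\ref{lem:finite}(a) with $\zeta=0$ shows that $A_y(\delta_z-\delta_y)\to0$ as $y,z\to p$. A signed sample with negative weight at most $w$ has total variation at most $1+2w$. We can therefore choose a compact neighborhood $V\subset U$ of $p$ with the following property. For every $y\in V$ and every such sample $\mu$ supported in $V$, the vector $\alpha=A_y(\mu-\delta_y)$ is defined and $\|\eta_\alpha\|\le w'-w$.

The sample $\nu=\mu-\eta_\alpha$ then has $w_-(\nu)\le w'$. Moreover, $\pm(\nu-\delta_y)\in N_y$ and $\|\nu-\delta_y\|\le1+w'$. Apply Proposition~\ref{prop:growth} to $\nu$, and Lemma~\ref{lem:cone}(b) to $\delta_y-\nu$. For all $u\in\M$ this gives
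\begin{equation}\label{eq:expansion}
a\,\ell(u,y)\le f_\mu(u)-f_\mu(y)-\big\langle A_y(\mu-\delta_y),\xi(u)-\xi(y)\big\rangle\le b\,\ell(u,y),
\end{equation}
where $a=(\omega-w')/(1+\omega)$ and $b=1+(1+w')/\omega$.

\emph{Injectivity.} Suppose that $u,y\in V$ and $\xi(u)=\xi(y)$. Take $\mu=\delta_p$ and add the lower bounds in \eqref{eq:expansion} for $(u,y)$ and $(y,u)$. We get $\ell(u,y)+\ell(y,u)\le0$, so $u=y$. Since $V$ is compact, $\xi|_V$ is a homeomorphism onto its image. If $n=0$, then $V=\{p\}$ and we are done.

\emph{Openness.} Choose $r>0$ so small that $E(\alpha)\triangleq\beta(\delta_p-\eta_\alpha)$ is defined and lies in $V$ for $|\alpha|\le r$. If $\alpha\ne0$, then $-\eta_\alpha\notin N_p$, so $E(\alpha)\ne p$. Comparing the objective at $E(\alpha)$ and at $p$ gives
\[
\langle\alpha,\xi(E(\alpha))-\xi(p)\rangle\ge\ell(E(\alpha),p)>0 .
\]
By compactness, for every $v$ close enough to $\xi(p)$, the continuous field $\alpha\mapsto\xi(E(\alpha))-v$ points strictly outward on the sphere $|\alpha|=r$. By Brouwer's theorem it has a zero. Thus $\xi(V)$ is a neighborhood of $\xi(p)$. The preimage $O$ in $V$ of a small open ball about $\xi(p)$ lies in $\Int V$, so $\xi|_O$ is a chart.

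\emph{Differentiability.} By \eqref{eq:expansion}, the function $f_\mu\circ\xi^{-1}$ has a supporting affine function at every point of the ball $\xi(O)$, so it is convex. Let $\alpha$ be any subgradient at $\xi(y)$. Then $y$ is a local minimizer of $f_{\mu-\eta_\alpha}$. Hence $\mu-\delta_y-\eta_\alpha\in N_y$, which means $\alpha=A_y(\mu-\delta_y)$. A convex function with a unique subgradient at each point of an open ball is $C^1$. Now \eqref{eq:expansion} is exactly \eqref{eq:taylor}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:dca}}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (i) and choose $\omega\in(w,w^*(p))$. Assumption~\ref{ass:unique} holds for a compact neighborhood $\M$ of $p$ and every sufficiently small compact neighborhood $\D$. Proposition~\ref{prop:chart} gives (ii), with $z_i\in\D$.

Assume (ii). Then $p$ has a Euclidean neighborhood, so it is inner by Lemma~\ref{lem:solid} and excision. Put $\varepsilon=a/b$, and let $\mu$ be a signed sample supported in $O$ with $w_-(\mu)\le(1+\varepsilon)w$. The sample $\nu=(\mu+\varepsilon\delta_p)/(1+\varepsilon)$ has $w_-(\nu)\le w$, so
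\[
\Delta_{f_\mu}=(1+\varepsilon)\Delta_{f_\nu}-\varepsilon\Delta_{f_{\delta_p}}\ge\big((1+\varepsilon)a-\varepsilon b\big)\ell=\varepsilon a\,\ell .
\]
Thus $f_\mu$ is strictly convex in the chart and has at most one local minimizer in $O$. If $\mu$ is supported close enough to $p$, Lemma~\ref{lem:confine} places all its minimizers on $\M$ in $O\cap\Int\M$. Hence $w^*(p)\ge(1+\varepsilon)w>w$.
\end{proof}

Once the chart is available, the rate follows from the Bregman interpretation of the DC algorithm \cite{FFS} and the usual three-point argument under relative convexity \cite{LFN}.

\begin{proof}[Proof of Theorem~\ref{thm:dca}]
The signed sample $\frac{1+w}{1+w_-}\mu^+-\frac{w}{w_-}\mu^-$ has negative weight $w$. The lower bound in \eqref{eq:taylor} for this sample gives $\Delta_h\le\theta\Delta_g$. Optimality of $y_{k+1}$ on the convex set $\xi(\mathcal C)$ gives
\[
\langle\nabla g(y_{k+1})-\nabla h(y_k),\xi(y_\star)-\xi(y_{k+1})\rangle\ge0 .
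\]
Expanding the remainders and using this inequality, we find
\[
\Delta_h(y_\star,y_k)-\Delta_g(y_\star,y_{k+1})\ge f_\mu(y_{k+1})-f_\mu(y_\star)+\Delta_h(y_{k+1},y_k)\ge0 .
\]
Therefore $\Delta_g(y_\star,y_{k+1})\le\theta\Delta_g(y_\star,y_k)$. To conclude, apply \eqref{eq:taylor} to the sample $\mu^+/(1+w_-)$.
\end{proof}

\section{Improved regularity on geodesic spaces}\label{sec:geodesic}

So far the loss has been arbitrary. When it is the square of a geodesic distance, the chart also controls the metric.

\begin{assumption}\label{ass:geo}
The space $\Omega$ is locally compact, geodesic, and has more than one point. The loss is $\ell=d^2$.
\end{assumption}

For $0<\lambda<1$, the triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:three}
(1-\lambda)d^2(u,z)+\lambda d^2(u,z')\ge\lambda(1-\lambda)d^2(z,z').
\end{equation}
Equality holds exactly when $u$ lies at fraction $\lambda$ along a shortest path from $z$ to $z'$. In the setting of Section~\ref{sec:analysis}, define for $y\in U$ the seminorm
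\[
|\eta|_y\triangleq\frac12\limsup_{u\to y}\frac{|f_\eta(u)-f_\eta(y)|}{d(u,y)},\qquad\eta\in W .
\]
It vanishes on $N_y$, by Lemma~\ref{lem:cone}(b) applied to $\pm\eta$, so it descends to $T_y$. The triangle inequality gives $|d^2(u,z)-d^2(u,y)-d^2(y,z)|\le2d(u,y)d(y,z)$, with equality for $u$ on a shortest path from $y$ to $z$. Hence
\begin{equation}\label{eq:slope}
|L_y(z)|_y=d(y,z).
\end{equation}
Every vector of $T_y$ is a multiple of some $L_y(e)$, by Lemma~\ref{lem:linear}(a). So $|\cdot|_y$ is a norm on $T_y$.

\subsection{Smooth Structure and Boundary Points}

\begin{theorem}\label{thm:c11}
Let Assumption~\ref{ass:geo} hold, let $p$ be inner, and let $0<w<w^*(p)$. The chart $\xi_i=d^2(\cdot,z_i)-d^2(\cdot,p)$ of Theorem~\ref{thm:main} can be chosen bi-Lipschitz. In it, the objectives in Theorem~\ref{thm:main}(ii) are strongly convex and have Lipschitz gradients, with uniform constants. These charts form a $C^{1,1}$ atlas on the set of inner points of positive tolerance.
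\end{theorem}

\begin{proof}
We claim that $|\eta_\alpha|_y\ge c'|\alpha|$ for some $c'>0$ and all $y$ near $p$. Otherwise there are $y_j\to p$ and $\alpha_j\to\alpha\ne0$ with $|\eta_{\alpha_j}|_{y_j}\to0$. After multiplying all $\alpha_j$ by one small constant, Lemma~\ref{lem:linear}(a) gives $e_j$ with $\delta_{e_j}-\delta_{y_j}-\eta_{\alpha_j}\in N_{y_j}$. By \eqref{eq:slope}, $d(e_j,y_j)\to0$. Lemma~\ref{lem:cone}(c) then gives $-\eta_\alpha\in N_p$, a contradiction.

Shrink $O$ so that the claim holds on it. By \eqref{eq:slope}, $|A_y(\delta_u-\delta_y)|\le d(u,y)/c'$. The lower bound in \eqref{eq:expansion} with $\mu=\delta_u$ gives
\[
d^2(u,y)\le|A_y(\delta_u-\delta_y)|\,|\xi(u)-\xi(y)| .
\]
Thus $|\xi(u)-\xi(y)|\ge c'd(u,y)$. Squared distances are Lipschitz on bounded sets, so $\xi$ is bi-Lipschitz. Now \eqref{eq:taylor} places $\Delta_{f_\mu}(u,y)$ between two positive multiples of $|\xi(u)-\xi(y)|^2$. This gives strong convexity and a Lipschitz gradient.

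Let $y$ lie in the domains of two such charts $\xi,\xi'$. Condition (ii), and hence (i), holds at $y$ for some $w>0$. Construct a third chart $\xi''$ at $y$ whose points $z_i$ lie in both domains. Its coordinates are $C^{1,1}$ functions of $\xi$. The map $\xi''\circ\xi^{-1}$ is also bi-Lipschitz, so its differential is invertible and it is a $C^{1,1}$ diffeomorphism near $\xi(y)$. The same holds for $\xi'$, which proves compatibility.
\end{proof}

The next theorem applies at every point of positive tolerance in a stratified space satisfying Assumption~\ref{ass:geo}, because manifold points are dense there.

\begin{theorem}\label{thm:boundary}
Let Assumption~\ref{ass:geo} hold. If $w^*(p)>0$ and $p$ lies in the closure of the set of inner points, then $p$ has a neighborhood homeomorphic to a closed Euclidean ball.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:confine}, we can arrange Assumption~\ref{ass:unique} with $\D=\bar B_R(p)$ so that each $\beta(\mu)$ is the unique minimizer on all of $\Omega$. Put $\D'=\bar B_{R/2}(p)$. Shortest paths between points of $\D'$ stay in $\D$.

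By \eqref{eq:three}, for $z,z'\in\D$ there is just one point at fraction $\lambda$ from $z$ to $z'$, namely $[z,z']_\lambda\triangleq\beta((1-\lambda)\delta_z+\lambda\delta_{z'})$. It depends continuously on $(z,z')$. Put $u=[z,z']_\lambda$. Reading \eqref{eq:three} as an inequality in $z'$, and then in $z$, shows that
\begin{equation}\label{eq:extrap}
z'\text{ minimizes }d^2(\cdot,u)-(1-\lambda)d^2(\cdot,z),\qquad z\text{ minimizes }d^2(\cdot,u)-\lambda d^2(\cdot,z').
\end{equation}
If $u\in\D$ and $(1-\lambda)/\lambda<\omega$, the first statement says that $z'=\beta((\delta_u-(1-\lambda)\delta_z)/\lambda)$. So $z$ and $u$ determine $z'$. Every $\lambda\in(0,1)$ is an integer power of such a fraction. Applying this step repeatedly along the path, we conclude that
\begin{equation}\label{eq:nobranch}
z'\mapsto[z,z']_\lambda\ \text{ is injective on }\D',\qquad z\in\D',\ 0<\lambda\le1 .
\end{equation}

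Choose an inner point $o$ with $d(o,p)<R/4$. The ball $B=\bar B_{R/4}(o)\subset\D'$ is a neighborhood of $p$. Take a solid set $U$ with $o\in U\subset B$. The second statement in \eqref{eq:extrap} gives
\[
L_o([o,z]_\lambda)=\lambda L_o(z),\qquad z\in B .
\]
We show that $L_o$ is injective on $B$. Suppose that $L_o(z)=L_o(z')$, and put $u=[o,z]_\lambda$ and $u'=[o,z']_\lambda$. For small $\lambda>0$, Lemma~\ref{lem:linear}(a) gives $e\in U$ with $L_o(e)=-L_o(u)=-L_o(u')$. Lemma~\ref{lem:cone}(a) then gives $[e,u]_{1/2}=o=[e,u']_{1/2}$. Two applications of \eqref{eq:nobranch} yield $u=u'$ and $z=z'$.

Thus $B$ is homeomorphic to the compact star-shaped set $S=L_o(B)\subset T_o$. Let $z\in B$ and $0\le\lambda<1$. The map $u\mapsto L_o([z,u]_{1-\lambda})$ sends a small neighborhood of $o$ continuously and injectively into $S$, and it sends $o$ to $\lambda L_o(z)$. By Proposition~\ref{prop:chart}, this neighborhood may be taken to be a Euclidean ball of dimension $\dim T_o$. Invariance of domain shows that $\lambda S\subset\Int S$.

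The gauge of $S$ is therefore upper semicontinuous. It is lower semicontinuous because $S$ is closed. Radial rescaling now maps $S$ homeomorphically onto a closed ball.
\end{proof}

\subsection{A Characterization of Bounded Curvature}

\begin{theorem}\label{thm:curv}
Let Assumption~\ref{ass:geo} hold, and let $\Omega$ be complete and without boundary. The following are equivalent.
\begin{enumerate}
\item[(i)] There is $\Lambda>0$ such that, for every closed ball $B$ of any radius $\rho>0$ and every signed sample $\mu$ supported in $B$ with
\[
\Lambda\rho^2\big(1+w_-(\mu)\big)<1,
\]
the function $f_\mu$ has a unique minimizer on $B$.
\item[(ii)] The space $\Omega$ is a manifold whose curvature is bounded above and below in the sense of Alexandrov, and whose injectivity radius is bounded away from zero.
\end{enumerate}
If (i) holds and $n=\dim\Omega$, then the curvature lies between $-C_n\Lambda$ and $C_n\Lambda$ and the injectivity radius is at least $1/(C_n\sqrt\Lambda)$, where $C_n$ depends only on $n$.
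\end{theorem}

\begin{proof}
Assume (ii), with curvature in $[-\kappa,\kappa]$ for some $\kappa>0$. We use standard comparison geometry \cite{BN,AKP}. There is $\rho_1>0$ such that every ball $B$ of radius $\rho\le\rho_1$ is convex. For $z\in B$, the distributional second derivative of $\frac12d^2(\cdot,z)$ along unit-speed geodesics in $B$ lies between $t\cot t$ and $t\coth t$, where $t=2\rho\sqrt\kappa$. After decreasing $\rho_1$, both bounds are within $t^2$ of $1$. The second derivative of $\frac12f_\mu$ is thus at least $1-4\kappa\rho^2(1+2w_-(\mu))$. So (i) holds with $\Lambda=\max\{8\kappa,\rho_1^{-2}\}$.

Now assume (i). Closed balls are compact by the Hopf--Rinow theorem. Put $\rho_0=1/(2\sqrt\Lambda)$. For $\rho\le\rho_0$, Assumption~\ref{ass:unique} holds with
\begin{equation}\label{eq:scales}
\D=\M=\bar B_\rho(y),\qquad\omega=\frac{3}{4\Lambda\rho^2}\ge3 .
\end{equation}
We define $N_y$, $T_y$ and $L_y$ using $\rho=\rho_0$. By Proposition~\ref{prop:chart} and connectedness, $\Omega$ is a topological manifold of some dimension $n\ge1$, and $\dim T_y=n$ for all $y$. Fix $y$ and abbreviate $L=L_y$ and $|\cdot|=|\cdot|_y$.

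\emph{Step 1: every $v\in T_y$ with $|v|<\rho_0/2$ lies in the image of $L$.} The set $U=B_{\rho_0/2}(y)$ is solid by Lemma~\ref{lem:solid}. Suppose that $v$ has a representative $\eta$ with $\|\eta\|<3$. By \eqref{eq:slope}, condition \eqref{eq:avoid} holds with $s=1$, so $v\in L(U)$ by Lemma~\ref{lem:balance}. Such a representative exists for $2^{-j}v$ when $j$ is large. Also, if $v/2=L(z)$, then $2(\delta_z-\delta_y)$ is such a representative of $v$. The claim follows by repeated doubling.

\emph{Step 2: the norm $|\cdot|$ is Euclidean.} Consider the symmetric bilinear form
\[
Q(\eta,\eta')\triangleq-\frac12\iint d^2(z,z')\,d\eta(z)\,d\eta'(z')
\]
on $W$. It satisfies $Q(\delta_z-\delta_{z'},\delta_z-\delta_{z'})=d^2(z,z')$. Let $\rho<\rho_0/2$, and let $\zeta\in N_y$ and $\eta\in W$ be supported in $\bar B_\rho(y)$. Stationarity is a local condition, so we may apply Lemma~\ref{lem:cone}(b) to $\pm\zeta$ on the smaller ball in \eqref{eq:scales}. This gives $|f_\zeta-f_\zeta(y)|\le2\Lambda\rho^4\|\zeta\|$ on that ball, and hence
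\[
|Q(\zeta,\eta)|\le2\Lambda\rho^4\|\zeta\|\,\|\eta\| .
\]
Suppose also that $\|\eta\|\le2$ and $|\eta|_y\le\rho$. By Step~1, $\eta$ has the same class as some $\eta'=\delta_z-\delta_y$, with $d(y,z)=|\eta|_y$. Therefore
\begin{equation}\label{eq:Q}
\big|Q(\eta,\eta)-|\eta|_y^2\big|=|Q(\eta-\eta',\eta+\eta')|\le18\Lambda\rho^4 .
\end{equation}
Let $v=L(z)$ and $v'=L(z')$ be any vectors of norm at most $\rho/2$. Apply \eqref{eq:Q} to $(\delta_z-\delta_y)\pm(\delta_{z'}-\delta_y)$ and use the parallelogram identity for $Q$. We obtain
\[
\big|\,|v+v'|^2+|v-v'|^2-2|v|^2-2|v'|^2\big|\le36\Lambda\rho^4 .
\]
Replace $(v,v',\rho)$ by $(tv,tv',t\rho)$, divide by $t^2$, and let $t\to0$. The norm satisfies the parallelogram law, so it is Euclidean.

\emph{Step 3: $L$ has cubic distortion.} Let $r<\rho_0/8$. Apply \eqref{eq:Q} with $\rho=4r$ to $\delta_z-\delta_{z'}$, where $z,z'\in\bar B_{2r}(y)$. If either $d(z,z')$ or $|L(z)-L(z')|$ is at least $r$, this gives
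\begin{equation}\label{eq:far}
\big|d(z,z')-|L(z)-L(z')|\big|\le\varepsilon_r\triangleq18\cdot4^4\Lambda r^3 .
\end{equation}
Now let $u,z\in B_r(y)$ be any distinct points. We pass to well-separated pairs by extending a segment, first in $T_y$ and then in $\Omega$.

By Step~1, there is $z'\in B_{2r}(y)$ such that $L(z)$ lies on the segment from $L(u)$ to $L(z')$ and $|L(z)-L(z')|=r$. By \eqref{eq:far},
\[
|L(u)-L(z)|=|L(u)-L(z')|-|L(z)-L(z')|\le d(u,z')-d(z,z')+2\varepsilon_r\le d(u,z)+2\varepsilon_r .
\]

For the reverse bound, put $t=d(u,z)<2r$ and $\lambda=t/(t+r)$. Step~1 at the point $z$ gives $z''$ with $L_z(z'')=-(r/t)L_z(u)$, and then $d(z,z'')=r$. By Lemma~\ref{lem:cone}(a), $z$ minimizes $(1-\lambda)d^2(\cdot,u)+\lambda d^2(\cdot,z'')$ on $\bar B_{\rho_0}(z)$. This ball contains every shortest path from $u$ to $z''$, so $z$ attains equality in \eqref{eq:three}. Thus $d(u,z'')=t+r$. By \eqref{eq:far},
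\[
d(u,z)=d(u,z'')-d(z,z'')\le|L(u)-L(z)|+2\varepsilon_r .
\]

We have shown that $L$ maps $B_r(y)$ onto the Euclidean ball of radius $r$, center to center, with distortion at most $2\varepsilon_r$. The pointed Gromov--Hausdorff distance between these balls is therefore at most $C\Lambda r^3$, with $C$ universal. For $r\ge\rho_0/8$, this distance is trivially at most $2r\le512\Lambda r^3$. Proposition~\ref{prop:fikln} completes the proof.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Open Books and Tree Space}

An open book is a union of finitely many half-spaces, at least three, glued along their boundaries. Any two pages form a Euclidean space, so all points are inner by Lemma~\ref{lem:solid}. Points of the spine are not manifold points.

The space of phylogenetic trees \cite{BHV} is similar. The trees compatible with a fixed cyclic order of the leaves form a cone over a sphere, homeomorphic to a Euclidean space of the top dimension. These cones cover the space, so all points are inner. Three orthants meet along every face of codimension one, so no unresolved tree is a manifold point.

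With their usual metrics both spaces are Hadamard, and every sample with nonnegative weights has a unique fit. By Corollary~\ref{cor:strat}, arbitrarily small negative weights produce ties, and hence the jumps of Remark~\ref{rem:jump}, arbitrarily close to every singular point. Ties persist for every other metric with the same topology, and for every other loss.

\subsection{Normed Spaces}

Let $\R^n$ carry a norm whose square has distributional Hessian between $aI$ and $bI$, with $0<a<b$. Then $f_\mu$ is strongly convex whenever $w_-(\mu)<a/(b-a)$. So the tolerance is positive everywhere, although the norm need not be Euclidean. Positive tolerance alone thus does not force a Riemannian metric, in contrast with the growth condition of Theorem~\ref{thm:curv}.

\subsection{A Cusp with a Whisker}

Give $\Omega=\{(s,t)\in\R^2:|s|\le1,\ |t|\le\max(s,0)^2\}$ the chordal metric, and take $\ell=d^2$. The minimizers of $f_\mu$ are the points of $\Omega$ nearest to $\int z\,d\mu(z)$. This set has positive reach, so $w^*=\infty$ everywhere. The origin is a limit of manifold points of dimensions one and two, and it has no neighborhood homeomorphic to a ball. Hence Theorem~\ref{thm:main} needs the condition that $p$ is inner, and Theorem~\ref{thm:boundary} needs a geodesic metric.

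\section{Conclusions}

At an inner point of a locally compact metric space, local uniqueness of signed Fr\'echet fits is equivalent to convexity in a chart, with the same threshold on the negative weight. The DC approach therefore extends to every such point of positive tolerance, where it converges linearly without curvature constants. The same theorem limits the extension, since these points are always manifold points. On complete, locally compact geodesic spaces without boundary, uniqueness on small $\rho$-balls up to negative weight of order $\rho^{-2}$ is equivalent to two-sided curvature bounds together with a lower bound on the injectivity radius.

These results concern uniqueness for all samples in a neighborhood, and an individual sample on a singular space may still have a unique fit. The size of the chart comes from compactness and is not estimated. The rate in Theorem~\ref{thm:dca} counts exactly solved convex subproblems. Effective bounds on the chart, and spaces that are not locally compact, such as Wasserstein space over $\R^n$, are not treated here.

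\end{document}
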